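\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=1in]{geometry}

\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\bf Proof:\/}}{\hfill$\blacksquare$\vspace{.1in}}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks

\title{{\bf The Price of the Right to Fire in Strategy-proof Job Matching}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When workers' disutilities are private and firms' utilities satisfy weak substitutes, no firm loses money in the VCG mechanism, yet a firm may gain by firing some of its workers. We ask how much surplus must be given up to remove this incentive. With $n$ workers and one firm whose utility satisfies weak substitutes or subadditivity, we construct a deterministic, strategy-proof, strongly individually rational mechanism that attains at least $1/H_n$ of the efficient surplus, where $H_n=1+\frac12+\dots+\frac1n$. This is asymptotically optimal, including the constant. The result extends to any number of firms if the differences between a worker's disutilities at different firms are known. For unrestricted disutilities and any number of fractionally subadditive firms, lotteries over outcomes at which no firm wants to fire attain a fraction $\Omega(1/\log^2 n)$, with workers' incentive and participation constraints holding in expectation. Such lotteries cannot guarantee more than $O(1/\log n)$.
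\end{abstract}

\newpage

\section{Introduction}

Our setting is the job-matching market of \cite{KC82}, with the information structure of \cite{BM26}. The value of each set of workers to each firm is public, but only a worker knows her own disutility of work. \cite{BM26} prove two characterizations. The VCG mechanism is individually rational (IR) for firms exactly when their utilities satisfy {\sl weak substitutes}, which says that the marginal products in a team add up to no more than its value. It is {\sl strongly individually rational} (SIR), so that no firm gains by firing some of its workers, exactly when utilities are submodular.

Between the two conditions lie markets in which firms can afford the efficient matching but will not keep it. The following example extends Example~2 of \cite{BM26} from three workers to $n$.

\begin{example}\label{ex:one}
{\rm One firm faces $n\ge4$ workers and values a non-empty set $S$ at $\max\{2,|S|\}$. Every disutility is below $1/4$. The VCG mechanism assigns all workers to the firm at a wage of 1, and the firm breaks even. By firing all but one of them, the firm earns 1. The surplus then falls from more than $3n/4$ to at most 2.}\hfill$\square$
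\end{example}

A designer who cannot forbid firing must therefore give up some efficiency. We ask how much. Limiting each firm to one worker and running VCG secures $1/n$ of the efficient surplus under weak substitutes. We know of no better guarantee for this class in the literature.

With one firm, the answer is $(1+o(1))/\ln n$. Theorem~\ref{th:main} gives a deterministic, strategy-proof, SIR mechanism that attains $1/H_n$ of the efficient surplus at every type profile. It requires only a condition that we call {\sl average substitutes}, which follows from weak substitutes and also from subadditivity. It applies to any number of firms if each worker's private information is a reservation wage, with the firm-specific part of her disutility, such as a commuting cost, publicly known. Theorem~\ref{th:limit} shows that no strategy-proof and SIR mechanism does asymptotically better for the utility function of Example~\ref{ex:one}. Thus the example that separates weak substitutes from submodularity is asymptotically the worst case. In particular, the right to fire can destroy almost all of the surplus in a market where IR costs nothing.

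The mechanism starts from the efficient matching. It offers each worker her Shapley value less an equal share of a profit target for the firm, and it raises the target continuously. The difficulty is deciding when to stop. A low target gives the firm little reason to keep a valuable team, and a high target drives the workers away. The right target depends on the workers' reports, but those who end up employed must not be able to influence it. We show that it can be found from the reports of the workers who quit or whom the firm would fire.

When a worker's entire vector of disutilities is private, she might misreport to avoid a firm that would fire her. Theorem~\ref{th:lottery} removes this incentive with lotteries under which every assigned worker keeps her job with the same probability. No firm wants to fire at any realized outcome, but the workers' constraints hold only in expectation. For any number of firms, the guarantee is $\Omega(1/\log^2n)$ for fractionally subadditive utilities and $\Omega(1/\log^3n)$ for subadditive ones. It is $1/H_n$ for weak-substitutes utilities that depend only on the number of workers, and this order is optimal among lotteries.

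Earlier work on surplus in procurement constrains the buyer's total payment. \cite{DKM24} require a non-negative payoff for a submodular buyer, and \cite{CHSX26} and \cite{EGKT26} impose a budget. SIR instead constrains the wages of every subset of employees. \cite{DKM24} also study a descending auction that runs until the buyer demands all remaining sellers, which yields an SIR outcome. They show that with an adversarial price schedule it may attain only $O(1/n)$ of the surplus.

We borrow several tools. Dropping agents who reject Shapley shares, and measuring the loss with the potential of \cite{HM89}, comes from \cite{MS01}. Running a second mechanism on the winners of a first follows \cite{AH06} and \cite{BCGL12}. \cite{BGGST22} use a rising target with a fallback set in budget-feasible clock auctions. Theorem~\ref{th:limit} adapts the equal-revenue argument of \cite{DMRS18}. Theorem~\ref{th:lottery} combines the idea of \cite{LS11}, to write a scaled-down VCG outcome as a lottery, with a pricing lemma of \cite{BBM08}.

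Section~\ref{se:model} sets out the model, and Section~\ref{se:main} presents the deterministic mechanism. Section~\ref{se:limit} proves the upper bounds, and Section~\ref{se:lottery} treats unrestricted disutilities. Section~\ref{se:disc} discusses stability, cost sharing, and the cases left open. The lemmas are proved in the Appendix.

\section{The model}\label{se:model}

There is a set $F$ of $m$ firms and a set $W$ of $n$ workers. Firm $f$ has a known, weakly increasing utility function $u_f:2^W\to\Re_+$ with $u_f(\emptyset)=0$. Worker $w$ bears a disutility $u_w(f)\ge0$ at firm $f$ and none if unmatched. For a vector $x$ indexed by workers, write $x(S)=\sum_{w\in S}x_w$. Let $H_k=\sum_{j=1}^k1/j$, with $H_0=0$.

We consider two domains of types. In the {\bf unrestricted domain}, the vector $(u_w(f))_{f\in F}\in\Re_+^m$ is private. In a {\bf separable domain},
\[
u_w(f)=\theta_w+d_w(f),
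\]
where the numbers $d_w(f)\ge0$ are known and $\theta_w\ge0$ is private. With one firm, the unrestricted domain is separable.

A {\bf matching} $\mu$ assigns disjoint sets of workers $\mu(f)$ to the firms. The surplus of $f$ with a set $S$, and the efficient surplus, are
\[
\sigma_f(S):=u_f(S)-\sum_{w\in S}u_w(f),\qquad V:=\max_\mu\sum_{f\in F}\sigma_f(\mu(f)).
\]
Let $\mu^*$ attain $V$, with ties broken by a fixed order on matchings. Efficiency implies
\begin{equation}\label{eq:eff}
\sigma_f(\mu^*(f))\ge\sigma_f(T)\qquad\forall~T\subseteq\mu^*(f).
\end{equation}

A set of workers $R$ with wages $p\in\Re^R$ is {\bf firing-proof} for a utility function $u$ if
\begin{equation}\label{eq:fp}
p(T)\le u(R)-u(R\setminus T)\qquad\forall~T\subseteq R.
\end{equation}
The case $T=R$ is IR for the firm. Lowering wages preserves (\ref{eq:fp}). So does replacing negative wages by zero: apply (\ref{eq:fp}) to the members of $T$ with positive wages and use the monotonicity of $u$.

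An {\bf outcome} is a matching together with non-negative wages, which are zero for unmatched workers. A worker's payoff is her wage minus her disutility. A {\bf mechanism} maps reported types to outcomes. It is {\bf strategy proof} if truthful reporting is a dominant strategy. It is {\bf SIR} if, at every profile, truthful workers have non-negative payoffs and each firm's workers and wages are firing-proof.

A {\bf lottery mechanism} maps reported types to lotteries over outcomes. It is {\bf admissible} if every realized outcome is firing-proof for every firm and, whatever the others report, truthful reporting maximizes a worker's expected payoff and makes it non-negative. All mechanisms are assumed to be measurable.

A mechanism of either kind {\bf guarantees} $\alpha$ if its (expected) surplus is at least $\alpha V$ at every type profile.\footnote{Some condition on utilities is needed. Suppose that a firm values two workers together at 1 and either alone at 0. A strategy-proof, SIR mechanism with a positive guarantee employs both at zero disutilities, and pays one of them at most $1/2$. If her disutility rises to $3/4$, she is not employed and no surplus is created, although $V=1/4$.}

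A utility function $u$ satisfies {\bf weak substitutes} if $u(S)\ge\sum_{w\in S}[u(S)-u(S\setminus w)]$ for all $S$. It is {\bf subadditive} if $u(S\cup T)\le u(S)+u(T)$ for all $S,T$. A {\bf minorant} of $u$ on $S$ is a vector $a\in\Re_+^S$ with $a(T)\le u(T)$ for all $T\subseteq S$. The function $u$ is {\bf fractionally subadditive} if on every $S$ it has a minorant with $a(S)=u(S)$ (see \citealp{F09}). Such a minorant satisfies
\begin{equation}\label{eq:xos}
a_w\ge u(S)-u(S\setminus w)\qquad\forall~w\in S.
\end{equation}
Submodular functions are fractionally subadditive. Fractionally subadditive functions are subadditive and, by (\ref{eq:xos}), satisfy weak substitutes. If $u(S)$ depends only on $|S|$, then weak substitutes says that $u(S)/|S|$ is non-increasing in $|S|$, and it is equivalent to fractional subadditivity.

\section{Approximately Efficient Implementation}\label{se:main}

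For $1\le j\le|S|$, let $A_j(S)$ be the mean of $u(T)/j$ over the subsets $T\subseteq S$ of size $j$. The {\bf potential} of \cite{HM89} is
\[
P(S):=\sum_{j=1}^{|S|}A_j(S),\qquad P(\emptyset):=0.
\]
The difference $P(S)-P(S\setminus w)$ is the Shapley value of $w$ in the team $S$. We say that $u$ satisfies {\bf average substitutes} if
\[
P(S)\ge u(S)\qquad\forall~S\subseteq W.
\]
In words, output per worker in $S$ is at most the expected output per worker in a random subteam whose size is uniformly distributed.

\begin{lemma}\label{lm:pot}
(i) For every $u$ and $S$, $\sum_{w\in S}[P(S)-P(S\setminus w)]=u(S)$.

\noindent (ii) Weak substitutes implies average substitutes, and so does subadditivity.
\end{lemma}

\subsection{The Rising-profit Mechanism}

Suppose that the domain is separable. The mechanism computes $\mu^*$ at the reported types and then deals with each firm separately. Fix a firm $f$ with $\mu^*(f)\neq\emptyset$. Drop the subscript $f$, and write $c_w$ for the reported disutility of $w$ at $f$.

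The state consists of a set $S$ of active workers and a profit target $B$. Initially $S=\mu^*(f)$ and $B=0$. In state $(S,B)$, the {\bf offer} to $w\in S$ is
\[
q_w(S,B):=P(S)-P(S\setminus w)-\frac{B}{|S|}.
\]
By Lemma~\ref{lm:pot}(i), the firm would earn exactly $B$ by employing all of $S$ at these offers. Call $D\subseteq S$ a {\bf best team} at $(S,B)$ if it maximizes $u(D)-\sum_{w\in D}q_w(S,B)$ among the subsets of $S$.

While $|S|\ge2$, the target rises until one of the following events occurs.
\begin{itemize}
\item {\sc Worker $w\in S$ quits.} The condition is $c_w\ge q_w(S,B)$. She is removed from $S$, and the process continues from the current target.
\item {\sc The process stops with $D\subseteq S$.} The condition is that $D$ is a best team at $(S,B)$ and
\begin{equation}\label{eq:stop}
c(S\setminus D)\ \ge\ P(S)-u(D)-B\,(H_{|S|}-1).
\end{equation}
The firm employs $D$.
\end{itemize}
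As soon as $|S|=1$, the process stops and the firm employs $D=S$.

Formally, the {\bf date} of an event is the least target, not below the current one, at which its condition holds. It is infinite if there is no such target. The conditions are closed in $B$, so dates are well defined, and quits have finite dates. The event with the earliest date is selected. Ties are broken by a fixed order in which quits precede stops. There are at most $n-1$ rounds.

Fix the reports of the other workers. If $w$ is employed by $f$, her {\bf wage} is $d_w(f)$ plus the supremum of the reports $\theta_w$ at which she would be employed.

\begin{theorem}\label{th:main}
Suppose that the domain is separable (for instance, there is one firm) and that each $u_f$ satisfies average substitutes. The rising-profit mechanism is strategy proof and SIR, and it guarantees $1/H_n$. More precisely, a firm with $|\mu^*(f)|=k\ge1$ employs a set $D\subseteq\mu^*(f)$ with
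\[
\sigma_f(D)\ \ge\ \frac{\sigma_f(\mu^*(f))}{H_k}.
\]
\end{theorem}

\begin{proof}
{\sc Surplus.} Define
\[
\Phi(S,B):=P(S)-c(S)-B\,H_{|S|}.
\]
By average substitutes and (\ref{eq:eff}), initially $\Phi\ge\sigma(\mu^*(f))\ge0$. Since
\[
\Phi(S,B)-\Phi(S\setminus w,B)=q_w(S,B)-c_w,
\]
a quit does not lower $\Phi$. A rise in the target lowers $\Phi$ at a rate of at most $H_k$. Hence every state reached satisfies
\begin{equation}\label{eq:loss}
\Phi(S,B)\ge\sigma(\mu^*(f))-B\,H_k.
\end{equation}

We record two facts. First, (\ref{eq:stop}) can be rewritten as
\begin{equation}\label{eq:stop2}
\sigma(D)-B\ge\Phi(S,B).
\end{equation}
Second, if $c_w\le q_w(S,B)$ for all $w\in S$ and $D$ is a best team, then
\begin{equation}\label{eq:profit}
\sigma(D)\ \ge\ u(D)-\sum_{w\in D}q_w(S,B)\ \ge\ u(S)-\sum_{w\in S}q_w(S,B)\ =\ B.
\end{equation}

We claim that $\Phi$ never becomes negative. It can fall only in a round in which the target rises, say from $B_0$ to $B_1>B_0$. Take $B\in[B_0,B_1)$ and a best team $D$ at $(S,B)$. No quit condition holds at $B$, so (\ref{eq:profit}) applies. No stop condition holds at $B$, so (\ref{eq:stop2}) fails. Therefore $\Phi(S,B)>\sigma(D)-B\ge0$. By continuity $\Phi(S,B_1)\ge0$, which proves the claim.

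Now let $(S,B)$ be the final state and $D$ the employed set. Then
\begin{equation}\label{eq:final}
c_w\le q_w(S,B)\ \ \forall~w\in S,\qquad D\text{ is a best team},\qquad\text{and (\ref{eq:stop2}) holds.}
\end{equation}
If $|S|\ge2$, this follows from the stop condition and the priority of quits. If $S=D=\{w\}$, then $q_w(S,B)-c_w=\sigma(D)-B=\Phi(S,B)\ge0$, and $D$ is a best team because $B\ge0$.

By (\ref{eq:final}), both (\ref{eq:stop2}) and (\ref{eq:profit}) hold in the final state. Together with (\ref{eq:loss}), they give
\[
\sigma(\mu^*(f))\ \le\ \Phi(S,B)+B\,H_k\ \le\ \sigma(D)+B\,(H_k-1)\ \le\ H_k\,\sigma(D).
\]
Summing over firms gives the guarantee.

\medskip\noindent
{\sc Strategy-proofness.} Fix the reports of all workers but $w$. Suppose that $w$ is employed when she reports $\theta'_w$, and let $\theta_w<\theta'_w$. We show that the mechanism runs identically at the two reports.

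The lower report adds $\theta_w'-\theta_w$ to the surplus of every matching that employs $w$ and leaves the other matchings unchanged. Hence $\mu^*$ is unchanged.

Next, suppose that a round at $w$'s firm starts from the same state in the two runs. Say that an event {\sl retains} $w$ if it is another worker's quit, or a stop with $w\in D$. The date of such an event does not depend on $c_w$, because (\ref{eq:stop}) involves only the reports of $S\setminus D$. The date of every other event is weakly later at the lower report. The event selected at $\theta'_w$ retains $w$. So it is also selected at $\theta_w$, at the same date. By induction, the runs coincide.

Thus the reports at which $w$ is employed, if there are any, form an interval starting at zero. The interval is bounded, since $\mu^*$ does not employ a worker with a sufficiently high report. Her employer and her wage are the same throughout it. If $t$ is its right endpoint and $\theta_w$ is her true type, employment gives her the payoff $t-\theta_w$. A truthful report leads to employment if $\theta_w<t$ and to unemployment if $\theta_w>t$. Hence it is optimal and yields a non-negative payoff.

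\medskip\noindent
{\sc Strong individual rationality.} Let $w\in D$. Every report at which $w$ is employed leads to the same final state $(S,B)$. By (\ref{eq:final}), every such report satisfies $\theta_w+d_w(f)\le q_w(S,B)$. Her wage is therefore at most $q_w(S,B)$. A best team is firing-proof at the offers, so $D$ is also firing-proof at the actual wages.
\end{proof}

\section{The Cost of Strong Individual Rationality}\label{se:limit}

The guarantee of Theorem~\ref{th:main} cannot be improved asymptotically, and lotteries can improve it by at most a constant factor. The utility functions in parts (i) and (ii) below are fractionally subadditive. They are therefore subadditive and satisfy weak substitutes, so the VCG mechanism is IR for them. The entire loss is due to the right to fire.

\begin{theorem}\label{th:limit}
Suppose that there is one firm.
\begin{enumerate}
\item[(i)] For the utility function of Example~\ref{ex:one}, no strategy-proof and SIR mechanism, and no probability distribution over such mechanisms, guarantees more than $(1+o(1))/\ln n$.
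\item[(ii)] There is a weak-substitutes utility function, depending only on the number of workers, for which no admissible lottery mechanism guarantees more than $(8+o(1))/\ln n$.
\item[(iii)] For every $n\ge2$, there is an average-substitutes utility function for which no strategy-proof and SIR mechanism guarantees more than $1/H_{n-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Parts (i) and (ii) use the same construction. For $1\le K<n$, let
\[
u(S)=\begin{cases}H_K\,|S|+H_{|S|}&\text{if }|S|\le K,\\ H_K\,|S|&\text{if }|S|>K.\end{cases}
\]
This function is weakly increasing, and $u(S)/|S|$ is non-increasing in $|S|$. For $K=1$ it is the function of Example~\ref{ex:one}.

Write the disutility of $w$ as $H_K-v_w$ and, if she is employed, her wage as $H_K-\pi_w$. Her payoff from employment is $v_w-\pi_w$. Let $R$ be the employed set. Firing-proofness implies
\begin{equation}\label{eq:disc}
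\pi(R)\ge-1\ \text{ if }|R|\le K,\qquad\qquad\pi(R)\ge H_K\ \text{ if }|R|>K.
\end{equation}
In the first case, the option of firing one worker gives $\pi_w\ge-1/|R|$ for each $w\in R$. In the second, the option of keeping only a set $T$ of size $K$ gives $\pi(R\setminus T)\ge H_K$. Averaging over $T$ yields $(1-K/|R|)\,\pi(R)\ge H_K$.

Choose $\beta,\delta$ with $0<\beta/n<\delta\le1$. Draw the $v_w$ independently from $[\beta/n,\delta]$, with
\[
\Pr[v_w\ge z]=\frac{\beta}{nz}\qquad\forall~z\in[\beta/n,\delta].
\]
The distribution has an atom at $\delta$. By integration, $v(W)$ has mean
\[
\Lambda:=\beta\big(1+\ln(n\delta/\beta)\big)
\]
and variance at most $n\,\E[v_w^2]\le2\beta\delta$. Employing everyone yields the surplus $v(W)$, so $\E[V]\ge\Lambda$.

Let $y=\Pr[|R|>K]$. The surplus is at most $H_K+\delta K$ if $|R|\le K$, and at most $v(W)$ otherwise. A mechanism that guarantees $\alpha$ therefore satisfies
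\begin{equation}\label{eq:alpha}
\alpha\Lambda\ \le\ H_K+\delta K+y\Lambda+\sqrt{2\beta\delta}.
\end{equation}
To bound $y$, let $N=\{w:v_w=\delta\}$. The variable $\delta|N|$ has mean $\beta$ and variance at most $\beta\delta$. Splitting into the same two cases,
\begin{equation}\label{eq:top}
\delta\,\E|R\cap N|\ \le\ \delta K+y\beta+\sqrt{\beta\delta}.
\end{equation}

\medskip\noindent
{\sc Part (i).} Take $K=1$, $\beta=1-1/\ln n$ and $\delta=(\ln n)^{-6}$. Consider a strategy-proof and SIR mechanism, and fix $v_{-w}$. If $w$ is employed at some report, then $\pi_w$ is the same at all such reports. She is employed if $v_w>\pi_w$ and only if $v_w\ge\pi_w$. With $\pi_w^+=\max\{\pi_w,0\}$, it follows that
\[
\E\big[\pi_w^+\,{\bf 1}\{w\in R\}\mid v_{-w}\big]\ \le\ \delta\,\Pr[w\in R\cap N\mid v_{-w}].
\]
Indeed, if $\pi_w<\delta$, the left side is at most $\beta/n$ and the right side equals $\beta/n$. In every other case the two sides are equal.

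Summing over workers and using (\ref{eq:disc}) and (\ref{eq:top}) gives $y\le\delta+y\beta+\sqrt\delta$. Hence $y\le2/(\ln n)^2$. Since $\Lambda=(1+o(1))\ln n$, the right side of (\ref{eq:alpha}) is $1+o(1)$. This bound on the expected surplus is uniform over mechanisms, so it also holds for distributions over them.

\medskip\noindent
{\sc Part (ii).} Take $K=\lfloor\sqrt n\rfloor$, $\beta=H_K/2$ and $\delta=1/(K\ln n)$. Let $X(z)$ and $U(z)$ be the probability of employment and the expected payoff of $w$ given $v_w=z$. As in \cite{M81}, the incentive constraints give $U(z)=U(\beta/n)+\int_{\beta/n}^zX(t)\,dt$, and participation gives $U(\beta/n)\ge0$. The density of $v_w$ below $\delta$ is $\beta/(nz^2)$, so
\[
\E[U(v_w)]\ \ge\ \int_{\beta/n}^\delta X(z)\frac{\beta}{nz}\,dz\ =\ \E\big[v_wX(v_w)\,{\bf 1}\{v_w<\delta\}\big].
\]
Therefore
\[
\E\big[\pi_w{\bf 1}\{w\in R\}\big]=\E\big[v_wX(v_w)-U(v_w)\big]\le\delta\,\Pr[w\in R\cap N].
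\]
Summing over workers and using (\ref{eq:disc}) and (\ref{eq:top}) gives $yH_K-1\le y\beta+o(1)$. As $H_K=(\frac12+o(1))\ln n$, we get $y\le(4+o(1))/\ln n$. Moreover, $\Lambda=(\frac14+o(1))H_K\ln n$. By (\ref{eq:alpha}), $\alpha\le(8+o(1))/\ln n$.

\medskip\noindent
{\sc Part (iii).} Let $u(W)=Z:=nH_{n-1}/(n-1)$, and let $u(S)=1$ for every other non-empty set. Then $P(S)=H_{|S|}$ for $S\ne W$, and $P(W)=H_{n-1}+Z/n=Z$. So $u$ satisfies average substitutes.

Let all disutilities be zero. If some worker is not employed, the guarantee is at most $1/Z<1/H_{n-1}$. Otherwise, some worker is paid at most $Z/n$. If her disutility rises to $Z/n+\eta$, strategy-proofness and her participation constraint imply that she is not employed. The surplus is then at most 1, while $V\ge H_{n-1}-\eta$. Let $\eta\downarrow0$.
\end{proof}

The proof of part (ii) uses only interim constraints on workers. That bound therefore also applies to Bayesian incentive-compatible mechanisms designed for the stated prior.

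\section{Unrestricted Disutilities}\label{se:lottery}

In the unrestricted domain, one can draw a firm uniformly at random and run the rising-profit mechanism for that firm alone. Since $V\le\sum_f\max_S\sigma_f(S)$, this guarantees $1/(mH_n)$ under average substitutes, and each realization is a strategy-proof and SIR mechanism. For a fixed number of firms, the optimal randomized guarantee is thus of order $1/\log n$. The next theorem removes the dependence on $m$ for subadditive firms.

Say that a firm {\bf distinguishes $k$ kinds of workers} if $W$ can be split into at most $k$ classes such that permuting workers within classes does not change its utility. The classes may differ across firms.

\begin{theorem}\label{th:lottery}
In the unrestricted domain with any number of firms, there is an admissible lottery mechanism that guarantees
\begin{enumerate}
\item[(i)] $\Omega(1/\log^2n)$, if each $u_f$ is fractionally subadditive;
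\item[(ii)] $\Omega(1/\log^3n)$, if each $u_f$ is subadditive;
\item[(iii)] $1/(kH_n)$, if each $u_f$ is fractionally subadditive and each firm distinguishes $k$ kinds of workers.
\end{enumerate}
\end{theorem}

For $k=1$, part (iii) matches Theorem~\ref{th:limit}(ii) up to a factor $8+o(1)$.

The proof uses two lemmas. The first is the single-price argument of \cite{BBM08}.

\begin{lemma}\label{lm:markup}
Let $A\subseteq W$, and let $G:2^A\to\Re$ satisfy $G(\emptyset)=0$. There are $\tau\ge0$ and a set $R$ maximizing $G(T)-\tau|T|$ over $T\subseteq A$ such that $\tau|R|\ge G(A)/H_n$.
\end{lemma}

The second lemma says that wages slightly below a minorant can be paid on average through firing-proof outcomes, with every worker retained equally often. For a minorant $a$ of $u$ on $S$, define
\[
M(S,a):=\max_{T\subseteq S}\,[u(T)-a(T)]\ \ge0.
\]
Let $L=\lceil\log_2(4n^3)\rceil$.

\begin{lemma}\label{lm:decomp}
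Let $a$ be a minorant of $u$ on $S$. Suppose that either
\begin{enumerate}
\item[(a)] $\epsilon=1/(2n^2)$ and $\alpha=1/(3+2LH_n)$; or
\item[(b)] $\epsilon=0$ and $\alpha=1/(kH_n)$, and $S$ splits into at most $k$ classes such that $u$ and $a$ are invariant under permutations within classes.
\end{enumerate}
Then there is a lottery over firing-proof pairs $(R,p)$, with $R\subseteq S$ and $p\ge0$, such that for every $w\in S$,
\[
\Pr[w\in R]=\alpha\qquad\text{and}\qquad\E[p_w\mid w\in R]\ \ge\ a_w-\epsilon M(S,a).
\]
\end{lemma}

\noindent{\bf Proof of Theorem~\ref{th:lottery}:}
Take $\epsilon$ and $\alpha$ from Lemma~\ref{lm:decomp}(a) for parts (i) and (ii), and from Lemma~\ref{lm:decomp}(b) for part (iii). For each firm, define
\begin{equation}\label{eq:proxy}
h_f(S):=\max\big\{a(S)-\epsilon\,|S|\,M(S,a):\ a\text{ is a minorant of }u_f\text{ on }S\big\}.
\end{equation}
The maximum exists by compactness. In part (iii), $h_f=u_f$, and averaging over permutations gives a maximizer that is constant on classes. If $a$ attains $h_f(S)$, then its restriction to $S\setminus w$ is a minorant with a weakly smaller $M$. Hence
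\begin{equation}\label{eq:marg}
h_f(S)-h_f(S\setminus w)\ \le\ a_w-\epsilon M(S,a).
\end{equation}

\medskip\noindent
{\sc The mechanism.} Run the VCG mechanism as though the firms' utilities were $h_f$. Let $\nu$ be the matching it selects and $V^h$ the maximum surplus under these utilities. Let $V^h_{-w}$ be the maximum without $w$. The VCG wage of a worker $w\in S=\nu(f)$ is
\[
p_w^h=u_w(f)+V^h-V^h_{-w}\ \ge0.
\]
Removing $w$ from $\nu$ leaves a feasible matching, so $p_w^h\le h_f(S)-h_f(S\setminus w)$.

Apply Lemma~\ref{lm:decomp} to $S$ and the maximizer $a$ in (\ref{eq:proxy}). By (\ref{eq:marg}), $\E[p_w\mid w\in R]\ge p_w^h$. Multiply each worker's wages by a constant in $[0,1]$ so that equality holds. This preserves firing-proofness. The sets $\nu(f)$ are disjoint, so the firms' lotteries can be drawn independently.

Whatever the reports and whatever her true type, a worker's expected payoff is $\alpha$ times her payoff in the VCG mechanism for $(h_f)$. The lottery mechanism is therefore admissible.

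\medskip\noindent
{\sc Surplus.} For each firm, $\E[u_f(R)]\ge\E[a(R)]=\alpha\,a(S)\ge\alpha\,h_f(S)$. So the expected surplus is at least $\alpha V^h$. In part (iii), $V^h=V$ and the proof is complete.

For the other parts, fix $f$, and write $S^*=\mu^*(f)$, $\sigma^*=\sigma_f(S^*)$ and $c_w=u_w(f)$. By (\ref{eq:eff}), a minorant $a\ge c$ on a set $D\subseteq S^*$ has $M(D,a)\le\sigma^*$. For such a minorant,
\begin{equation}\label{eq:hlow}
h_f(D)-c(D)\ \ge\ a(D)-c(D)-\frac{\sigma^*}{2n}.
\end{equation}

In part (i), take $D=S^*$ and a minorant with $a(S^*)=u_f(S^*)$. By (\ref{eq:xos}) and (\ref{eq:eff}), $a\ge c$. The right side of (\ref{eq:hlow}) is at least $\sigma^*/2$. Summing over firms, $V^h\ge V/2$.

In part (ii), apply Lemma~\ref{lm:markup} to $G=\sigma_f$ on $S^*$. It yields $\tau\ge0$ and a set $D\subseteq S^*$ that is firing-proof at the wages $a_w=c_w+\tau$, with $\tau|D|\ge\sigma^*/H_n$. By subadditivity, $a(T)\le u_f(D)-u_f(D\setminus T)\le u_f(T)$ for all $T\subseteq D$, so $a$ is a minorant. The right side of (\ref{eq:hlow}) is at least $\sigma^*/(2H_n)$. Hence $V^h\ge V/(2H_n)$.

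In both parts $\alpha=\Omega(1/\log^2n)$, which gives the stated guarantees.
\hfill$\blacksquare$

\section{Discussion}\label{se:disc}

\subsection{Stability}

One might also let a firm hire unmatched workers, while still forbidding it to poach. \citet[Section~5.1]{BM26} remark that submodularity suffices for this form of stability. The following variant of their Example~3 shows that it does not.

\begin{example}
{\rm One firm has the submodular utility $u(S)=\min\{2,x(S)\}$, where $x=(1,1,2)$. The disutilities are $(\frac14,\frac14,1)$. The VCG mechanism employs the first two workers at a wage of $\frac34$ each, and the firm earns $\frac12$. If it fires both and hires the third worker at a wage of $\frac54$, the firm and that worker are both strictly better off.}\hfill$\square$
\end{example}

With one firm, this form of stability coincides with the core and so implies efficiency. Unlike SIR, it cannot be obtained by giving up surplus.

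\subsection{Relationship to cost sharing}

In Example~\ref{ex:one}, a team of two or more workers keeps its jobs only if its wage concessions add up to at least 1. The profit from firing thus acts like the fixed cost of an excludable public good. This explains the harmonic number, which also governs the efficiency loss in cost sharing \citep{MS01,RS09,DMRS18}.

\cite{DO17} use the potential to recover costs when types are multi-dimensional. They show that $P\ge u$ for fractionally subadditive functions and $P\ge u/2$ for subadditive ones. Lemma~\ref{lm:pot} removes the factor of two.

The guarantees in that literature concern the additive loss or the social cost, because no positive fraction of the surplus can be secured against a given fixed cost. Here the fixed cost is the profit from another team, and the designer may employ that team instead. The stopping rule (\ref{eq:stop}) makes this choice without using the reports of the team's members, and so turns an additive bound into a multiplicative one.

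\subsection{Open cases}

We have not determined the optimal guarantee of deterministic mechanisms with several firms in the unrestricted domain. For lotteries, Theorem~\ref{th:lottery} does not cover weak-substitutes utilities that fail to be subadditive. It also leaves a gap of one logarithmic factor for fractionally subadditive utilities and two for subadditive ones. Finally, a realized wage in that theorem may fall below the worker's disutility. We do not know whether a polylogarithmic guarantee, independent of $m$, is possible in the unrestricted domain when workers may quit after the lottery is drawn.

\appendix

\section{Missing proofs}

\noindent{\bf Proof of Lemma~\ref{lm:pot}:}
Let $s=|S|\ge1$.

(i) For $j<s$, we have $\sum_{w\in S}A_j(S\setminus w)=sA_j(S)$. Hence $\sum_{w\in S}P(S\setminus w)=s[P(S)-A_s(S)]=sP(S)-u(S)$.

(ii) For a set $T$ of size $j\ge2$, weak substitutes reads $(j-1)u(T)\le\sum_{w\in T}u(T\setminus w)$. Averaging over $T\subseteq S$ gives $A_j(S)\le A_{j-1}(S)$. Therefore $P(S)\ge sA_s(S)=u(S)$.

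For subadditivity, we use the random-partition formula of \cite{C14}. Split $S$ into the cycles of a uniformly random permutation. A given set of size $j$ is a cycle with probability $(j-1)!\,(s-j)!/s!=1/\big(j\binom sj\big)$. So $P(S)$ is the expected sum of $u$ over the cycles. If $u$ is subadditive, this sum is always at least $u(S)$.
\hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lm:markup}:}
The function $\psi(\tau)=\max_{T\subseteq A}[G(T)-\tau|T|]$ is continuous and piecewise linear. It satisfies $\psi(0)\ge G(A)$ and vanishes for large $\tau$. Where it is differentiable, its slope is $-|R(\tau)|$ for any maximizer $R(\tau)$.

Let $r$ be the largest value of $\tau|R|$ over all $\tau\ge0$ and all maximizers $R$ at $\tau$. It is attained, because each non-empty set is a maximizer on a compact, possibly empty, set of values of $\tau$. If $|R(\tau)|\ge j\ge1$, then $\tau\le r/j$. Hence
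\[
G(A)\ \le\ \psi(0)\ =\ \int_0^\infty|R(\tau)|\,d\tau\ \le\ \sum_{j=1}^n\frac rj\ =\ rH_n.
\]
\hfill$\blacksquare$

\bigskip
\noindent{\bf Proof of Lemma~\ref{lm:decomp}:}
Write $M=M(S,a)$. Let $C$ be the set of $(x,y)\in\Re^S\times\Re^S$ for which some lottery over firing-proof pairs, with $R\subseteq S$ and $p\ge0$, has
\[
x_w=\Pr[w\in R]\quad\text{and}\quad y_w\le\E[p_w{\bf 1}\{w\in R\}]\qquad\forall~w\in S.
\]
These pairs form a compact set, so $C$ is closed and convex. Suppose that $C$ does not contain the point with $x_w=\alpha$ and $y_w=\alpha(a_w-\epsilon M)$. By strict separation, there are $\lambda\in\Re_+^S$ and $z\in\Re^S$ with
\[
\alpha\sum_{w\in S}\big[\lambda_w(a_w-\epsilon M)+z_w\big]\ >\ \rho:=\max_{(R,p)}\sum_{w\in R}(\lambda_wp_w+z_w).
\]
The empty set is firing-proof, so $\rho\ge0$.

In case (b), we may take $\lambda$ and $z$ to be constant on classes. Indeed, averaging them over permutations within classes leaves the left side unchanged and does not raise $\rho$, which is convex and permutation invariant in $(\lambda,z)$. In both cases, adding a small positive constant to every $\lambda_w$ preserves the strict inequality. So assume that $\lambda_w>0$ for all $w$.

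Put $v_w=a_w+z_w/\lambda_w$ and $S^+=\{w\in S:v_w>\epsilon M\}$. The separating inequality implies
\begin{equation}\label{eq:sep}
\sum_{w\in S^+}\lambda_wv_w\ >\ \rho/\alpha.
\end{equation}
Every firing-proof pair with $R\subseteq S$ satisfies
\begin{equation}\label{eq:rho}
\sum_{w\in R}\lambda_w(p_w-a_w+v_w)\ \le\ \rho.
\end{equation}
This holds even if some wages are negative, since raising them to zero preserves firing-proofness and raises the left side.

Take a non-empty $A\subseteq S^+$, and apply Lemma~\ref{lm:markup} to $G(T)=u(T)-a(T)+v(T)$. As $a$ is a minorant, $G(A)\ge v(A)$. The resulting set $R$ is firing-proof at the wages $p_w=a_w-v_w+\tau$, and $\tau|R|\ge v(A)/H_n$. By (\ref{eq:rho}),
\begin{equation}\label{eq:bucket}
\Big(\min_{w\in A}\lambda_w\Big)\,v(A)\ \le\ H_n\,\rho.
\end{equation}

In case (b), $S^+$ is a union of at most $k$ classes. Summing (\ref{eq:bucket}) over them gives $\sum_{w\in S^+}\lambda_wv_w\le kH_n\rho$, which contradicts (\ref{eq:sep}).

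In case (a), split $S^+$ into $Y=\{w\in S^+:v_w\ge2M\}$ and $Y'=S^+\setminus Y$. For every non-empty $T\subseteq Y$,
\[
u(Y)-u(Y\setminus T)\ \ge\ a(Y)-\big[a(Y\setminus T)+M\big]\ \ge\ \sum_{w\in T}(a_w-M).
\]
So $Y$ is firing-proof at the wages $a_w-M$. Since $v_w-M\ge v_w/2$ on $Y$, (\ref{eq:rho}) gives $\sum_{w\in Y}\lambda_wv_w\le2\rho$.

If $Y'$ is non-empty, let $w^*$ have the largest weight $\lambda^*$ in $Y'$. The set $\{w^*\}$ is firing-proof at the wage $a_{w^*}$, so $\lambda^*\epsilon M\le\lambda^*v_{w^*}\le\rho$. The workers in $Y'$ with $\lambda_w\le2^{-L}\lambda^*$ therefore contribute at most
\[
n\cdot2^{-L}\lambda^*\cdot2M\ \le\ \lambda^*\epsilon M\ \le\ \rho
\]
to the sum in (\ref{eq:sep}). The other workers in $Y'$ fall into the $L$ groups
\[
\{w\in Y':2^{-\ell}\lambda^*<\lambda_w\le2^{1-\ell}\lambda^*\},\qquad\ell=1,\dots,L.
\]
By (\ref{eq:bucket}), each group contributes at most $2H_n\rho$. In total, $\sum_{w\in S^+}\lambda_wv_w\le(3+2LH_n)\rho=\rho/\alpha$, which contradicts (\ref{eq:sep}).
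\hfill$\blacksquare$

\end{document}
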